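# Vanishing densities of consumers in pure Hotelling games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pure Hotelling game, $n$ players choose locations on a network and each consumer buys from the nearest one. Fournier proved that, for a Lipschitz density bounded away from zero, pure multiplicative $\epsilon$-equilibria exist for every $\epsilon>0$ once $n$ is large. We study what remains of this result when the density may vanish. If the density is continuous and positive away from the leaves, and has a tail index in $[0,1]$ at each leaf, the best $\epsilon$ converges to an explicit function of the smallest index. The limit is $1/8$ for a linear zero, and $\sqrt5-2$ for the normal distribution on the line. The same two numbers are upper bounds for all concave, respectively log-concave, densities on an interval, when $n$ is even or at least $37$. For an arbitrary density on a compact network, every $\epsilon>1$ is achievable when $n$ is large. A smooth density with a single zero shows that the threshold $1$ is optimal.

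## 1 Introduction

### 1.1 Approximate equilibria and thinly populated regions

The location game of Hotelling [1929], played at fixed prices, often has no pure equilibrium when consumers are unevenly distributed. Fournier [2019] showed that this instability fades as the market becomes crowded. If the density is Lipschitz and bounded away from zero on a compact network, then with enough players there is a profile in which nobody can multiply his payoff by more than $1+\epsilon$. The number of players required by that theorem diverges when the minimum of the density tends to zero. The triangular and normal distributions, among others, are therefore left out.

We show that the conclusion fails for these distributions, and we compute by how much. Let $\epsilon_n$ be the infimum of the achievable $\epsilon$ with $n$ players.

- If the density vanishes only at the ends of the network, and does so regularly, then $\epsilon_n$ converges to an explicit constant (Theorem 2). For $f(x)=2x$ on $[0,1]$, we have $\epsilon_n\ge1/8$ for every $n\geq3$, with equality when $n$ is even or large.
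- Under a concavity assumption on an interval, the same constants are upper bounds for all even $n$, and for odd $n$ beyond an explicit threshold (Theorem 3).
- On a compact network, with no assumption on the density, $\epsilon_n\le1$ for large $n$. There is a $C^\infty$ density with one zero for which $\epsilon_n\to1$ (Theorem 4).

Section 2 describes the game and Section 3 states the results. The lower bounds are proved in Section 4, and the matching profiles are built in Section 5. Three auxiliary lemmas are placed in the Annex.

### 1.2 Literature

We begin with exact equilibria. Eaton and Lipsey [1975] observed that peripheral players must be paired, and that no player can earn less than what another attracts on one side. Our lower bounds start from quantitative forms of these two observations. Pálvölgyi [2011] and Fournier and Scarsini [2019] construct equilibria with many players on uniform networks, and we borrow their way of occupying the vertices. Equilibria with many players also exist, under mild conditions on ties, when there are finitely many locations [Núñez and Scarsini, 2016] or finitely many consumer positions [Frongillo et al., 2026].

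Among papers on approximate equilibria, the closest is Fournier [2019], which gives $\epsilon_n=O(1/n)$ for positive Lipschitz densities. Feldotto et al. [2019] prove that $\epsilon_3=(\sqrt{17}-3)/4$ on the uniform segment. Bhaskar and Pyne [2024] study additive errors on a segment, with distinct positions, and place the worst case between $1/(n+3)$ and $1/(n+1)$. Their lower bound uses a truncated density proportional to $1/x$, chosen in terms of $n$. This shape is the building block of Proposition 9. To our knowledge, no positive limit of $\epsilon_n$ had been determined for a fixed density.

Finally, we use an idea from the theory of party formation. Greenberg and Weber [1985] prove that on a line there is a set of parties which all reach a given quota, while no entrant can. Demange [1994] obtains stable coalition structures on trees. Lemma 16 is a version of these results, proved with the recursive algorithm of Demange [2004]. What we add is the passage to networks with cycles and to games with a prescribed number of players.

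## 2 The game $\mathcal H(n,G,f)$

### 2.1 The network

The network $G$ is a finite connected metric graph with shortest-path distance $d$. Vertices of degree 2 are allowed, so we may assume that there is no loop. Each edge is identified with a real interval. A *leaf* is a vertex of degree 1. Unless $G$ is said to be compact, a leaf may lie at infinity. Thus the real line is a single edge with two leaves. A *star* is a union of segments, its *legs*, glued at a center. A segment is a star with one leg.

Consumers are distributed according to a probability $\mu$ with density $f$. We call $\mu(A)$ the *mass* of $A$.

### 2.2 The normal form

Each of $n\ge2$ players chooses a point of $G$. A chosen point is a *location*. Every consumer is divided equally among the nearest locations, and the players at one location share its consumers equally. The mass obtained by player $i$ in the profile $\boldsymbol x$ is his payoff $p_i(\boldsymbol x)$.

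The *cell* of a location is the set of points strictly closer to it than to any other location. A *gap* is the interval between two consecutive locations of an edge. An *end gap* is the interval between a leaf and the first location of its edge. A *window* of a bounded interval is a subinterval of half its length. In particular, the two halves are windows. A newcomer at a point $y$ of the gap $(x,x')$ attracts the window $[\frac{x+y}2,\frac{y+x'}2]$.

## 3 The best $\epsilon$-equilibria of $\mathcal H(n,G,f)$

**Definition 1.** A profile $\boldsymbol x$ is a (multiplicative) *$\epsilon$-equilibrium* if $p_i(y,\boldsymbol x_{-i})\le(1+\epsilon)p_i(\boldsymbol x)$ for every player $i$ and every $y\in G$. We write $\epsilon_n$ for the infimum of the $\epsilon\geq0$ such that $\mathcal H(n,G,f)$ has an $\epsilon$-equilibrium.

For a leaf $v$, orient its edge away from $v$ and let $F_v(x)$ be the mass between $v$ and $x$. When $f$ is positive near $v$, let $Q_v$ be the inverse of $F_v$ and let $q_v=f\circ Q_v$. We use two conditions.

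**(A1)** The density $f$ is continuous and positive outside the leaves.

**(A2)** Each leaf $v$ has a *tail index* $\gamma_v\in[0,1]$, meaning that
$$\lim_{y\to0}\frac{q_v(\lambda y)}{q_v(y)}=\lambda^{1-\gamma_v}\qquad\text{for all }\lambda>0.$$

This way of classifying tails goes back to Parzen [1979]. If $f\sim ct^a$ at distance $t\to0$ from $v$, with $c>0$ and $a\ge0$, then $\gamma_v=1/(a+1)$. Exponential and normal tails have index $0$, since $q_v(y)=y$ and $q_v(y)\sim y\sqrt{2\ln(1/y)}$ for the standard laws.

For $y,z\geq 0$, consider the power means
$$m_\gamma(y,z)=\Big(\frac{y^\gamma+z^\gamma}2\Big)^{1/\gamma}\quad(0<\gamma\le1),\qquad m_0(y,z)=\sqrt{yz}.$$
Define $M_\gamma>0$ and $\epsilon^*(\gamma)$ by
$$M_\gamma=m_\gamma(1,M_\gamma+1),\qquad \epsilon^*(\gamma)=\frac2{M_\gamma}-1. \tag{1}$$
By Lemma 14, $M_\gamma$ is well defined and nondecreasing in $\gamma$. It runs from $M_0=\varphi:=\frac{1+\sqrt5}2$ to $M_1=2$, and $\epsilon^*(\gamma)>0$ for $\gamma<1$.

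| Density at the leaf | $\gamma$ | $M_\gamma$ | $\epsilon^*(\gamma)$ |
|---|---|---|---|
| positive | $1$ | $2$ | $0$ |
| linear zero | $1/2$ | $16/9$ | $1/8$ |
| quadratic zero | $1/3$ | $\approx1.719$ | $\approx0.164$ |
| exponential or normal tail | $0$ | $\varphi$ | $\sqrt5-2\approx0.236$ |

**Theorem 2 (The limit of $\epsilon_n$).** *Suppose that $f$ satisfies (A1) and (A2) on a network $G$. Let $\gamma$ be the smallest tail index, with $\gamma=1$ if there is no leaf. Then*
$$\lim_{n\to\infty}\epsilon_n=\epsilon^*(\gamma).$$

**Theorem 3 (Bounds for a given number of players).** *Let $G$ be an interval and let $\gamma\in[0,1)$. Let $f$ be unimodal (possibly monotone) and positive in the interior of $G$, with distribution function $F$. Suppose that $F^\gamma$ and $(1-F)^\gamma$ are concave or, if $\gamma=0$, that $\ln F$ and $\ln(1-F)$ are concave. Then an $\epsilon^*(\gamma)$-equilibrium exists for every even $n$ and every $n\ge4\lceil 2/(2-M_\gamma)\rceil+1$.*

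**Theorem 4 (Arbitrary densities).** *For every density on a compact network, $\epsilon_n\le1$ for all large $n$. On a compact star, and so on a segment, this holds for all $n$. There is a $C^\infty$ density on $[0,1]$, positive on $(0,1]$, for which $\epsilon_n\to1$.*

**Remark 5.** If $f$ is log-concave, so are $F$ and $1-F$ [Prékopa, 1973]. If $f^{1/a}$ is concave on $G$ for some $a>0$, so are $F^{1/(a+1)}$ and $(1-F)^{1/(a+1)}$ [Borell, 1975]. Hence, on its support:

- every log-concave density has a $(\sqrt5-2)$-equilibrium when $n$ is even or $n\ge25$;
- every concave density has a $\frac18$-equilibrium when $n$ is even or $n\ge37$.

By Proposition 8, both constants are optimal for each such $n\ge4$. Some restriction on odd $n$ is needed, because the uniform segment has $\epsilon_3>\sqrt5-2$.

**Remark 6.** A zero need not be an obstruction. A density proportional to $1/\ln(2/x)$ on $[0,1]$ has index $1$ at both ends, so $\epsilon_n\to0$. We do not determine the limit for interior zeros or for indices outside $[0,1]$.

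*Idea of the proof of Theorem 2.* Measure masses in units of the best payoff available to a newcomer. The location nearest to a leaf has mass at most $1$ behind it. If its cell has mass $c$, the next location has mass at most $c+1$ behind it. The two cells meet at the midpoint of the locations, which in mass coordinates is asymptotically a power mean. Hence $c\le m_\gamma(1,c+1)$, that is, $c\le M_\gamma$. Two players sharing this cell earn at most $M_\gamma/2$ each, which explains (1). Section 4 shows that separating them does not help. Subsection 5.1 shows that the rest of the network creates no further loss.

## 4 Counterexamples

Both lower bounds use the following necessary conditions.

**Lemma 7.** *Let $\boldsymbol x$ be a $(\rho-1)$-equilibrium and let $\theta=\rho\min_ip_i(\boldsymbol x)$. Then $0<\theta\le\rho/n$, and every payoff is at least $\theta/\rho$. Let $J$ be an open interval of an edge containing no location. If $J$ is bounded, each of its halves has mass at most $\theta$. If $J$ starts at a leaf, then $\mu(J)\le\theta$.*

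*Proof.* By moving into $J$ close to one of its ends, the poorest player obtains nearly all of the corresponding half. If $J$ starts at a leaf, he obtains nearly all of $J$ by moving close to its other end. No move gives him more than $\theta$. Some such $J$ has positive mass, so $\theta>0$. The other statements hold because the payoffs sum to $1$. ∎

The first obstruction is local: it does not depend on the density away from one leaf.

**Proposition 8.** *Suppose that $f$ is continuous and positive near a leaf $v$, except possibly at $v$, and that $v$ has tail index $\gamma\in[0,1]$. Then $\liminf\epsilon_n\ge\epsilon^*(\gamma)$.*

*For the density $(a+1)x^a$ on $[0,1]$, with $a>0$ and $\gamma=1/(a+1)$, and for $e^x$ on $(-\infty,0]$, with $\gamma=0$, we have $\epsilon_n\ge\epsilon^*(\gamma)$ for every $n\ge3$.*

*Proof.* Write $m=m_\gamma$ and $M=M_\gamma$. Suppose that $1\le\rho<2/M$ and that $(\rho-1)$-equilibria exist for infinitely many $n$. Note that
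$$1/\rho>M/2\ge\varphi/2. \tag{2}$$

Let $\theta\to0$ be given by Lemma 7. For large $n$, the edge of $v$ contains at least three locations. Write the first three as $x_j=Q_v(\theta y_j)$. Lemma 7 gives $y_1\le1$ and $y_{j+1}\le y_j+2$. Define
$$m^\theta(y,z)=\frac1\theta F_v\Big(\frac{Q_v(\theta y)+Q_v(\theta z)}2\Big). \tag{3}$$
The cell of $x_1$ has mass $\theta c$, where $c=m^\theta(y_1,y_2)$.

Pass to a subsequence along which $y_1,y_2,y_3,c$ converge and the same case below always occurs. The letters now denote the limits. By Lemma 15, $m^\theta\to m$ locally uniformly on $(0,\infty)^2$. Since $m^\theta$ is increasing, $c\le m(y_1+\delta,y_2+\delta)$ for every $\delta>0$. Thus $c\le m(y_1,y_2)$, even if $y_1=0$.

*Case 1: at least two players are at $x_1$.* Then $c\ge2/\rho>M$. The right half of $(x_1,x_2)$ has mass at most $\theta$, so $y_2\le c+1$. Hence $c\le m(1,c+1)$, which contradicts Lemma 14(a).

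In the remaining cases the player at $x_1$ is alone, and $c\ge1/\rho$. He can move next to $x_2$, so
$$y_2\le\rho c\le\rho\,\frac{y_1+y_2}2.$$
By (2), this gives
$$y_2\le\frac{\rho}{2-\rho}\,y_1\le\varphi y_1. \tag{4}$$
In particular $y_1>0$, since $y_2\ge c>0$.

*Case 2: one player is at $x_1$ and at least two are at $x_2$.* By (2) and (4),
$$y_2-c\le(1-1/\rho)\,y_2\le(1-\varphi/2)\varphi=\frac{\varphi-1}2.$$
The part of the cell of $x_2$ to its right has mass at most $\theta$. In units of $\theta$, a player at $x_2$ therefore earns at most $(\varphi+1)/4<\varphi/2<1/\rho$. This contradicts Lemma 7.

*Case 3: the players at $x_1$ and $x_2$ are both alone.* Set $y=y_2/y_1\in[1,\varphi]$ and $t=y_3/y_1$. In units of $\theta$, the player at $x_2$ earns $y_1p$, where
$$p=m(y,t)-m(1,y).$$
Thus $p\ge1/\rho>M/2$. If $t\le M+1$, Lemma 14(c) gives $p\le m(y,M+1)-m(1,y)\le M/2$, which is impossible. So $t>M+1$. By moving next to $x_3$, this player can approach the payoff $y_1(t-m(1,t))$. Lemma 14(c) gives
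$$t-m(1,t)\ge\frac{2p}M>\rho p,$$
again a contradiction.

For the two explicit densities $m^\theta=m$, so the argument needs no passage to the limit. It remains to consider $n\ge3$ players on fewer than three locations. With one location, payoffs are at most $2\theta/3<\theta/\rho$. With two locations, Case 1 or Case 2 applies. ∎

The second obstruction is a density that has, for every large $n$, a long stretch in which almost all consumers shop to their left.

**Proposition 9.** *There is a $C^\infty$ density on $[0,1]$, positive on $(0,1]$, such that $\liminf\epsilon_n\ge1$.*

*Proof.* For $k\ge2$, let $s_k=1/(k+1)$ and $J_k=[s_k+k^{-4},s_k+k^{-3}]$. Choose smooth functions $0\le\chi_k\le1$, equal to $1$ on $J_k$ and supported within distance $k^{-4}/2$ of $J_k$, with $r$-th derivatives $O_r(k^{4r})$. Their supports lie in the disjoint intervals $(\frac1{k+1},\frac1k)$. Set $f(0)=0$ and
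$$f(x)=C\Big[\sum_k\chi_k(x)\frac{2^{-k}}{x-s_k}+\Big(1-\sum_k\chi_k(x)\Big)e^{-1/x}\Big],$$
where $C$ normalizes the mass. On $[\frac1{k+1},\frac1k]$, each derivative of $f$ is bounded by $2^{-k}$ times a polynomial in $k$. So $f$ is smooth at $0$.

We have $\mu(J_k)=C2^{-k}\ln k$, while the right half of any subinterval of $J_k$ has mass at most $C2^{-k}\ln2$. For large $n$, let $k$ be the largest integer with $n2^{-k}\sqrt{\ln k}\ge1$. Then $n2^{-k}\to0$ and $n\mu(J_k)\to\infty$.

Suppose that $\rho<2$ and that $(\rho-1)$-equilibria exist for infinitely many $n$. Lemma 7 gives $\theta\le2/n$. Summing the masses of the gaps and end gaps gives $1\le2n\theta$. Therefore $\tau:=C2^{-k}\ln2/\theta\to0$, and $J_k$ contains consecutive locations $z_0<\dots<z_{K+1}$ with $K\to\infty$.

For $1\le j\le K$, the cell of $z_j$ has mass at most $\tau\theta$ to the left of $z_j$ and at most $\theta$ to the right. For large $n$, its mass $P_j$ thus satisfies $P_j\le(1+\tau)\theta<2\theta/\rho$. So a single player occupies $z_j$, and $P_j\ge\theta/2$.

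For $2\le j\le K$, this player can move next to $z_{j-1}$ and obtain nearly the left half of $(z_{j-1},z_{j+1})$. That half has mass at least $P_{j-1}+P_j-2\tau\theta$. Consequently
$$(2-\rho)P_j\le P_j-P_{j-1}+2\tau\theta.$$
Summing over $j$ gives
$$2-\rho\le\frac{2(1+\tau)}{K-1}+4\tau\longrightarrow0,$$
a contradiction. ∎

## 5 Proofs of Theorems 2, 3 and 4

In view of Propositions 8 and 9, only the upper bounds remain. The next lemma bounds all the deviations in the first two constructions.

**Lemma 10.** *Remove one player from a profile. Suppose that each vertex of degree $k\ge2$ still carries at least $k-1$ players, and that all end gaps and all windows of gaps have mass at most $E$. Then the removed player earns at most $E$ wherever he locates.*

*Proof.* At an unoccupied point he obtains a window or a part of an end gap. At an occupied point where $k$ directions meet, he shares a mass of at most $kE$ with at least $k-1$ others. ∎

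### 5.1 Regular tails: proof of Theorem 2

Write $M=M_\gamma$, fix $\eta\in(0,\frac1{10}]$, and set $\theta=\frac2{3n}$. Call an interval *flat* if $\sup f\le(1+\eta)\inf f$ on it. In a flat interval of mass $u$, every window has mass between $\frac u{2(1+\eta)}$ and $\frac{(1+\eta)u}2$. The masses of two of its windows differ by a factor of at most $1+\eta$.

Fix an integer $K>4/\eta$. By Lemma 15, for large $n$, every interval of an edge that has mass at most $4\theta$ and is separated from each leaf by mass at least $K\theta$ is flat.

#### 5.1.1 Description of the profile

1. For each leaf $v$, set $y_1=1$ and choose $y_{j+1}$ so that
$$y_{j+1}-m_{\gamma_v}(y_j,y_{j+1})=1.$$
There is a solution in $[y_j+1,y_j+2]$, because $\frac{z-y}2\le z-m_{\gamma_v}(y,z)\le z-y$ for $z\ge y$. Place two players at each of $Q_v(\theta y_1),\dots,Q_v(\theta y_K)$. Note that $y_K\ge K$.

2. At each vertex of degree $k\ge2$, place $k$ players.

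3. Each edge now has one central interval left. Fill it with single players. The first and the last are at mass $2\theta$ from its ends, and the others are equally spaced in mass between these two.

The number of players used in steps 1 and 2 does not depend on $n$. We can therefore put $n\mu(e)+O(1)$ single players on each edge $e$ and obtain a total of exactly $n$. Consecutive single players are separated by a mass $(1+o(1))/n$, which lies in $[1.4\theta,1.6\theta]$ for large $n$. The two gaps around any single player then form a flat interval.

#### 5.1.2 The profile is an approximate equilibrium

*Claim 1: for large $n$, all end gaps and all windows of gaps have mass at most $(1+\eta)\theta$.*

End gaps have mass $\theta$. The gaps of step 3 are flat and have mass at most $2\theta$. In a gap between two pairs of step 1, Lemma 15 shows that the masses of the windows, divided by $\theta$, converge uniformly to
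$$m_{\gamma_v}(y,y_{j+1})-m_{\gamma_v}(y_j,y),\qquad y\in[y_j,y_{j+1}].$$
These are the increments of $x\mapsto x^{1/\gamma_v}$, or of $x\mapsto e^x$ if $\gamma_v=0$, over the windows of a fixed interval. This function is convex. So the largest increment is at $y=y_{j+1}$, where it equals $1$.

*Claim 2: for large $n$, every payoff is at least $\frac{M\theta}{2(1+\eta)}$.*

A single player earns at least $1.4\theta/(1+\eta)$, and a player of step 2 earns at least $\theta/(1+\eta)$. Both suffice, since $M\le2$.

A pair of step 1 attracts $(1+o(1))\theta$ on the side of the leaf. On the other side, the $K$-th pair attracts at least $\theta/(1+\eta)$. For $j<K$, the $j$-th pair attracts $(c-y_j+o(1))\theta$ on that side, where $c=y_{j+1}-1$ satisfies $c=m_{\gamma_v}(y_j,c+1)$. Lemma 14(b) gives $c-y_j\ge M_{\gamma_v}-1\ge M-1$. This proves the claim.

Now remove a player whose payoff is $p$. If he shared his location, the gaps are unchanged. If he was alone, two gaps merge into a flat gap of which his former cell is a window. All windows of the merged gap then have mass at most $(1+\eta)p$. By Lemma 10 and the two claims, any deviation gives him at most
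$$(1+\eta)\max(\theta,p)\le\frac{2(1+\eta)^2}M\,p.$$
Letting $\eta\to0$ gives $\limsup\epsilon_n\le\epsilon^*(\gamma)$. ∎

### 5.2 Concave distribution functions: proof of Theorem 3

We regard $G$ as a single edge. Write $M=M_\gamma$ and $k=\lceil n/2\rceil$.

*First step: equalizing the gaps.* For interior points $x_1<\dots<x_k$, let $W_0=F(x_1)$ and $W_k=1-F(x_k)$. For $0<j<k$, let $W_j$ be the largest mass of a window of $[x_j,x_{j+1}]$. Each $W_j$ is continuous, is at most the mass of its interval, and increases strictly when that interval is enlarged.

The sets $\{\min_jW_j\ge\delta\}$ are compact for $\delta>0$. So $\min_jW_j$ attains a maximum $\theta>0$. Take a maximizer with as few $W_j$ equal to $\theta$ as possible. If not all of them equal $\theta$, two adjacent intervals have values $\theta$ and more than $\theta$. A small move of their common end makes both exceed $\theta$, contradicting our choice. Hence $W_j=\theta$ for all $j$.

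*Second step: every cell has mass in $[M\theta,2\theta]$.* The upper bound is immediate. For the lower bound, consider a gap $(x,x+2h)$. Let $\Phi$ be the function on $[x,\infty)$ that agrees with $F$ at $x$ and $x+h$ and for which $\Phi^\gamma$ is affine ($\ln\Phi$ if $\gamma=0$). By the concavity assumption, $F\ge\Phi$ on $[x,x+h]$ and $F\le\Phi$ to the right of $x+h$. Since $\Phi$ is convex, for $0\le s\le h$ we get
$$F(x+s+h)-F(x+s)\le\Phi(x+s+h)-\Phi(x+s)\le\Phi(x+2h)-\Phi(x+h). \tag{5}$$

Put $y=F(x)\ge\theta$ and $c=F(x+h)$. Some window has mass $\theta$, so (5) gives $\Phi(x+2h)\ge c+\theta$. Therefore
$$c=m_\gamma\big(y,\Phi(x+2h)\big)\ge m_\gamma(y,c+\theta).$$
By homogeneity and Lemma 14(b), the left half of the gap has mass $c-y\ge(M-1)\theta$. The same argument with $1-F$ applies to the right half.

By unimodality, $f$ is nondecreasing to the left of $x_j$ or nonincreasing to its right. On that side, $x_j$ attracts either an end gap or the heaviest window of a gap, hence a mass $\theta$. On the other side it attracts at least $(M-1)\theta$. This proves the lower bound.

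*Third step: placing the players.* If $n=2k$, put two players at each $x_j$. Every payoff is at least $M\theta/2$, and by Lemma 10 no deviation gives more than $\theta$. This is an $\epsilon^*(\gamma)$-equilibrium.

Suppose now that $n=2k-1\ge4r+1$, where $r=\lceil2/(2-M)\rceil$. Put a single player at a location with at least $r$ locations on each side, and pairs elsewhere. The bound for paired players is unchanged.

Let $[x,x+h]$ now denote the closure of the single player's cell, and let $p\in[M\theta,2\theta]$ be its mass. We have $F(x)\ge rM\theta$. Once he is removed, the windows of the merged gap are translates of his cell by at most $h$. Our assumption implies that $\ln F$ is concave, so (5) applies with $\gamma=0$. It bounds the mass of the translates to the right by
$$p\,\frac{F(x+h)}{F(x)}=p\Big(1+\frac p{F(x)}\Big)\le p\Big(1+\frac2{rM}\Big)\le\frac{2p}M.$$
Translates to the left are treated with $1-F$. Since $\theta\le p$, Lemma 10 bounds all his deviations by $2p/M$. ∎

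### 5.3 Arbitrary densities: proof of Theorem 4

For a finite set $B$ of locations and a point $y\notin B$, let
$$Z(y)=\{z:d(z,y)\le d(z,B)\}.$$
This set contains all the consumers that a newcomer at $y$ could attract.

**Definition 11.** A nonempty finite set $B$ is *$(\theta,\eta)$-stable* if its cells cover $\mu$-almost every point, each cell has mass at least $\theta$, and $\mu(Z(y))\le(1+\eta)\theta$ for every $y\notin B$.

**Lemma 12.** *If $G$ has a $(1/n,\eta)$-stable set, then $\mathcal H(n,G,f)$ has a $(1+2\eta)$-equilibrium.*

*Proof.* Let $\theta=1/n$ and let $P_b$ be the mass of the cell of $b\in B$. The numbers $nP_b$ are at least $1$ and sum to $n$. Choose $k_b\in\{\lfloor nP_b\rfloor,\lceil nP_b\rceil\}$ with sum $n$, and place $k_b$ players at $b$. Then $P_b/k_b\ge\theta/2$ and $P_b/(k_b+1)\le\theta$.

If $k_b\ge2$, the departure of one player leaves $b$ occupied. He obtains at most $(1+\eta)\theta$ outside $B$, and at most $\theta$ at another point of $B$.

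If $k_b=1$, he can add to these amounts at most the mass $P_b$ of his former cell. He then obtains at most $P_b+(1+\eta)\theta\le(2+\eta)P_b$.

In both cases his payoff is multiplied by at most $2+2\eta$. ∎

By Lemma 16, a compact star of mass at least $\theta$ has a $(\theta,\eta)$-stable set for every $\eta>0$. This proves Theorem 4 for stars. The general case follows from the next lemma, in which $\theta_0$ does not depend on $\eta$.

**Lemma 13.** *For every density on a compact network there is $\theta_0>0$ such that a $(\theta,\eta)$-stable set exists whenever $0<\theta\le\theta_0$ and $0<\eta\le0.01$.*

*Proof.* *Cutting into stars.* Cut each edge $e$ at an interior point $c_e$. If $\mu(e)>0$, take for $c_e$ a Lebesgue point of $f$ with $f(c_e)>0$. We obtain one closed star $S_v$ for each vertex $v$. For small $\theta$, each star of positive mass has a $(\theta,\eta)$-stable set $B_v$ for its own metric.

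Fix $\delta>0$ smaller than the length of every leg. By compactness, the balls of $S_v$ of radius $\delta/2$ centered in the support of $\mu|_{S_v}$ have masses bounded away from zero. For small $\theta$ these masses exceed $1.01\theta$. Every point $z$ of that support is then within distance $\delta$ of $B_v$, since otherwise $Z(z)$ would contain such a ball.

*Repairing the cuts.* Let $\mu(e)>0$ and $\ell=\theta/f(c_e)$. For small $\theta$, the points within distance $30\ell$ of $c_e$ lie inside $e$. Since $c_e$ is a Lebesgue point, every interval $J$ of this zone also satisfies
$$\big|\mu(J)-\theta|J|/\ell\big|\le0.01\,\theta. \tag{6}$$

Consider one side of $c_e$, lying in $S_v$. If an open interval of the zone on this side contains no point of $B_v$, a newcomer at its center attracts its middle half. By (6), its length is at most $2.04\ell$. So there is a point $b\in B_v$ at distance between $20\ell$ and $23\ell$ from $c_e$, with a neighbor within $2.04\ell$ on each side.

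By (6), the cell of $b$ has length at least $0.99\ell$. The same is therefore true of one of the two gaps adjacent to $b$. Let $u$ be the end of this gap nearer to $c_e$. Define $u'$ in the same way on the other side of $c_e$.

The interval $[u,u']$ has length between $34\ell$ and $46\ell$. Delete the locations in its interior, and divide it by new locations into equal gaps of length between $1.4\ell$ and $1.5\ell$. The cells of $u$, of $u'$ and of the new locations have length at least $(0.99+1.4)\ell/2$. By (6), they have mass at least $\theta$. The windows of the new gaps have mass at most $0.76\theta$.

*Stability in $G$.* Let $B$ be the set obtained from $\bigcup_v B_v$ after all repairs. Let $T_v$ be what is left of $S_v$ when the intervals $(u,u')$ are removed, and let $z\in T_v$ belong to the support of $\mu|_{S_v}$. A path from $z$ that leaves $T_v$ must either pass through a point $u\in B_v$ or run along a whole leg of zero mass. In both cases it is longer than the distance from $z$ to $B_v$ in $S_v$.

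Hence $z$ has the same nearest locations in $G$ as in $S_v$. Moreover, $z$ belongs to $Z(y)$ in $G$ only if $y\in T_v$ and $z$ belongs to $Z(y)$ in $S_v$. Consumers in a new gap can be attracted only by its ends or by a newcomer in that gap. The three conditions of Definition 11 now follow from the stability of the sets $B_v$ and the estimates above. ∎

## 6 Annex

We use the classical properties of power means. For $\gamma\in[0,1]$, the function $m_\gamma$ is continuous, concave and homogeneous of degree one on $[0,\infty)^2$, and hence superadditive. For distinct positive arguments it is strictly increasing in $\gamma$.

**Lemma 14.** *Equation (1) has a unique positive solution. It is nondecreasing in $\gamma$, with $M_0=\varphi$, $M_1=2$, and $M_\gamma<2$ for $\gamma<1$. Writing $m=m_\gamma$ and $M=M_\gamma$:*

*(a) For $c>0$, the number $m(1,c+1)-c$ has the sign of $M-c$.*

*(b) If $y\ge1$, $c>0$ and $c\ge m(y,c+1)$, then $c-y\ge M-1$.*

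*(c) If $1\le y\le\varphi$ and $t\ge M+1$, then*
$$m(y,t)-m(1,y)\le\frac{t-1}2\le\frac M2\big(t-m(1,t)\big).$$

*Proof.* The ratio $m(1,c+1)/c=m(1/c,1+1/c)$ decreases strictly and continuously from $+\infty$ to $m(0,1)\le1/2$. This gives existence, uniqueness and (a). The values $M_0$ and $M_1$ are immediate. The other statements about $M_\gamma$ follow from (a) and the monotonicity of $m_\gamma$ in $\gamma$.

(b) Since $m(y,c+1)\ge\min(y,c+1)$, we have $c\ge y$. Put $c'=c-y+1$. By superadditivity,
$$c\ge m(y,c+1)\ge m(1,c'+1)+y-1.$$
So $c'\ge m(1,c'+1)$, and (a) gives $c'\ge M$.

(c) The function $\Delta(s)=\frac{1+s}2-m(1,s)$ is convex and nonnegative, and $\Delta(1)=0$. It is therefore nondecreasing on $[1,\infty)$. Since $t\ge\varphi+1=\varphi^2$, we have $t/y\ge y$. Hence
$$m(y,t)-m(1,y)=\frac{t-1}2+\Delta(y)-y\,\Delta(t/y)\le\frac{t-1}2.$$
By concavity of $m(1,\cdot)$,
$$\frac{m(1,t)-1}{t-1}\le\frac{m(1,M+1)-1}M=1-\frac1M,$$
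which is the second inequality. ∎

**Lemma 15.** *At a leaf as in Proposition 8, the function $m^\theta$ defined in (3) converges to $m_{\gamma_v}$ locally uniformly on $(0,\infty)^2$ as $\theta\to0$.*

*Under (A1) and (A2), let $\eta>0$ and $K>4/\eta$. For small $\theta$, we have $\sup_Jf\le(1+\eta)\inf_Jf$ on every interval $J$ of an edge that has mass at most $4\theta$ and is separated from each leaf by mass at least $K\theta$.*

*Proof.* The uniform convergence theorem for regularly varying functions [Bingham et al., 1987, Section 1.5] states that, for a positive measurable function, the limit in (A2) is uniform for $\lambda$ in compact subsets of $(0,\infty)$. Since $Q_v'=1/q_v$,
$$\psi_\theta(y):=\frac{q_v(\theta)}\theta\big(Q_v(\theta y)-Q_v(\theta)\big)=\int_1^y\frac{q_v(\theta)}{q_v(\theta s)}\,ds\longrightarrow\psi(y):=\int_1^ys^{\gamma_v-1}ds$$
locally uniformly. The number $m^\theta(y,z)$ lies between $y$ and $z$ and solves $2\psi_\theta(m)=\psi_\theta(y)+\psi_\theta(z)$. The mean $m_{\gamma_v}(y,z)$ solves the same equation for $\psi$. As $\psi$ is continuous and strictly increasing, the first statement follows.

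For the second, uniform convergence gives $y_0>0$ such that, at every leaf,
$$(1+\eta)^{-1}\le \frac{q_v(\lambda y)}{q_v(y)}\le1+\eta\qquad\text{for }y\le y_0\text{ and }1\le\lambda\le1+4/K.$$
This settles the intervals contained within mass $y_0$ of a leaf. When $4\theta<y_0/2$, the other intervals lie in a fixed compact set on which $f$ is positive and uniformly continuous. Their lengths tend to zero uniformly, which completes the proof. ∎

The last lemma adapts the results of Greenberg and Weber and of Demange discussed in Subsection 1.2. We include a proof because ties and the continuum of locations need some care.

**Lemma 16.** *A compact star of mass at least $\theta>0$ has a $(\theta,\eta)$-stable set for every $\eta>0$.*

*Proof.* *Discretization.* Choose $\delta$ so that every interval of a leg of length at most $\delta$ has mass at most $\eta\theta$. Let $A$ be a finite set that contains the center and cuts the legs into intervals of length at most $\delta$. We choose it so that no two of its points are at the same distance from the center.

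Two distinct points of $A$ then have a single equidistant point, their midpoint, and it is interior to a leg. Removing all these midpoints leaves $N$ connected *blocks*, whose adjacency graph is a tree. Each block $i$ ranks $A$ strictly by distance. Let $r_i(a)\in\{1,\dots,|A|\}$ be the rank of $a$, with higher ranks for nearer points. For any $a\neq a'$, one edge of the tree separates the blocks that prefer $a$ from those that prefer $a'$.

A *project* $(U,a)$ is a connected set $U$ of blocks with total mass at least $\theta$, together with a site $a\in A$. It gives each $i\in U$ the utility $r_i(a)+|U|/(N+1)$.

*Selecting projects.* Root the tree. The *top* of a connected set is its block nearest to the root. Working towards the root, let $g_i$ be the largest utility of $i$ in a project with top $i$ that gives every other member $j$ at least $g_j$. Set $g_i=0$ if there is no such project.

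Now start from the root $i$. If $g_i>0$, select a project attaining $g_i$. Otherwise leave $i$ alone, with utility $0$. Remove the blocks just treated and repeat in each remaining subtree. Every block $i$ ends with a utility $w_i\ge g_i$. By the definition of $g$ at the top of a project,

$$\text{no project gives each of its members }j\text{ more than }w_j. \tag{7}$$

Applying (7) to the whole star shows that some project is selected. No block is left alone. Otherwise some such block $j$ would be adjacent to a selected project $(U,a)$, and $(U\cup\{j\},a)$ would violate (7).

Let $i$ and $j$ be adjacent blocks in selected projects $(U,a)$ and $(U',a')$, with $a\ne a'$. Then $j$ prefers $a'$ to $a$, since otherwise $(U\cup\{j\},a)$ would violate (7). Likewise $i$ prefers $a$. So every block on the side of $i$ prefers $a$ to $a'$. Following the path from a block to any other selected project, we conclude that each block is assigned to its nearest selected site.

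Let $B$ be the set of selected sites. Its cells cover all blocks, and each has mass at least $\theta$.

*Newcomers.* Let $a\in A\setminus B$. Up to finitely many points, $Z(a)$ is the union of the blocks that prefer $a$ to every point of $B$. This set of blocks is an intersection of subtrees, so it is connected. By (7), $\mu(Z(a))<\theta$.

Finally let $y\notin A$. On its leg, let $a$ be the preceding point of $A$, on the side of the center, and let $a'$ be the next one if it exists.

- Suppose that $a\notin B$. If the leg has no point of $B$ beyond $y$, then $Z(y)\subset Z(a)$. Otherwise, if $b$ is the first such point, $Z(y)\subset Z(a)\cup[\frac{a+b}2,\frac{y+b}2]$.
- Suppose that $a\in B$. Then $Z(y)$ is contained in the interval cut out by $A$ around $y$, together with $Z(a')$ when $a'$ exists and is not in $B$.

In both cases $\mu(Z(y))\le(1+\eta)\theta$. ∎
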